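\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}
\title{Negative Curvature, Simultaneous Diagonalization\\ and the Nearest Normal Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to diagonalize several Hermitian (or real symmetric) $n\times n$ matrices at once is to minimize the Frobenius norm of their off-diagonal parts over the unitary (or orthogonal) group. For two Hermitian matrices this is the nearest normal matrix problem. We prove that, for two matrices, the off-diagonal norm at every second-order critical point is at most $30\sqrt n$ times the minimum, and that the order $\sqrt n$ is sharp. In particular, a commuting pair has no spurious second-order critical points. A negative curvature method diagonalizes such a pair to relative accuracy $\epsilon$, from any start, in a number of steps polynomial in $n$ and $1/\epsilon$. For an arbitrary pair, a starting point computable in polynomial time achieves the factor $2\lceil\log_2n\rceil+1$, up to a prescribed additive error. The theorem on critical points does not extend to arbitrarily many matrices. For certain very large $n$, we construct $n$ commuting real symmetric matrices with a strict local minimizer that leaves almost all of their norm off the diagonal.
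\end{abstract}

\section{Introduction}

This paper studies what a negative curvature method achieves on a classical program with orthogonality constraints, the simultaneous diagonalization of matrices. Goldfarb, Mu, Wright and Zhou \cite{GMWZ} show how to reach second-order critical points under such constraints. Their motivation is a list of problems, including orthogonal tensor decomposition \cite{GHJY}, in which all such points are global minimizers. We ask whether simultaneous diagonalization belongs on that list, and what remains true when the matrices do not commute.

The usual objective is the off-diagonal norm. Goldstine and Horwitz \cite{GH} minimized it by plane rotations in 1959 to diagonalize a normal matrix, that is, a commuting Hermitian pair. Their iteration can stall at a non-diagonal matrix, as Voevodin observed (see \cite{Gab,BBM}). Bunse-Gerstner, Byers and Mehrmann \cite{BBM} proved local quadratic convergence for a method of this type and left global convergence open. The version of Cardoso and Souloumiac \cite{CS} for many matrices is widely used in source separation. For a non-commuting pair, the problem is to find the nearest normal matrix \cite{Hig,NP}, for which Gabriel \cite{Gab} and Ruhe \cite{Ruhe} derived optimality conditions.

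The global guarantees that we know of are of other kinds. Henrici \cite{Hen} and later authors \cite{FK,BK} bound the optimal value in terms of the commutator. Needham and Shonkwiler \cite{NS} show that a different function, the squared norm of the self-commutator, has only normal matrices as critical points. Closest to our aim, He and Kressner \cite{HK} diagonalize random linear combinations of nearly commuting matrices, and lose a factor polynomial in $n$. None of these results controls the points at which a local method for the off-diagonal norm can stop.

We obtain three results. First, for two matrices \emph{every second-order critical point is optimal up to a factor $30\sqrt n$}, and hence exactly optimal if the matrices commute. The order $\sqrt n$ is sharp. The proof shows that the Lagrange multiplier of the normality constraint itself supplies a direction of negative curvature. Second, we give a polynomial-time algorithm for two matrices with \emph{approximation factor $O(\log n)$}, up to an additive tolerance. Third, we show that \emph{large commuting families can have spurious strict local minimizers} of almost the worst possible value.

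\paragraph{Organization.} Section \ref{sec:pre} states the problem and its optimality conditions. Section \ref{sec:main} analyzes the critical points for two matrices, presents the algorithm, and discusses larger families. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

Let $n\ge2$. We treat two cases together. In the \emph{complex case}, $A_1,\dots,A_m$ are Hermitian $n\times n$ matrices, $\Omega$ is the unitary group, and $\mathcal K$ is the space of skew-Hermitian matrices. In the \emph{real case}, they are real symmetric, $\Omega$ is the orthogonal group, and $\mathcal K$ is the space of real skew-symmetric matrices. The problem is
\begin{equation}\label{eq:prob}
\text{minimize}\quad f(U):=\sum_{i=1}^m\|\off(U^*A_iU)\|^2\qquad\text{subject to}\quad U\in\Omega .
\end{equation}
Here $\diag M$ and $\off M$ are the diagonal and off-diagonal parts of $M$, and $\|\cdot\|$ is the norm of the inner product $\ip MN=\tr M^*N$. We write $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $[M,N]=MN-NM$. The \emph{spread} of a Hermitian matrix is $\lambda_{\max}-\lambda_{\min}$. Put
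\[
\err(U)=f(U)^{1/2},\qquad \opt=\min_{U\in\Omega}\err(U).
\]
Thus $\opt=0$ exactly when the matrices commute.

For $K\in\mathcal K$, let $f_U'(K)$ and $f_U''(K)$ be the first two derivatives of $t\mapsto f(Ue^{tK})$ at $t=0$. These curves are geodesics, so $f'_U$ and $f''_U$ represent the Riemannian gradient and Hessian. They are the generalized gradient and Hessian of \cite{GMWZ}.

\begin{definition}[Critical Points]
For $\eta\ge0$, a point $U\in\Omega$ is $\eta$-critical if
\[
|f_U'(K)|\le\eta\|K\|\quad\text{and}\quad f''_U(K)\ge-\eta\|K\|^2\qquad\text{for all }K\in\mathcal K .
\]
It is second-order critical if it is $0$-critical.
\end{definition}

We describe two sources of problem \eqref{eq:prob}.

\paragraph{Orthogonal Tensor Decomposition.} Let $T=\sum_j\lambda_jv_j\otimes v_j\otimes v_j$ with orthonormal $v_j$. The matrices $T(x,\cdot,\cdot)$ commute, and the $v_j$ are common eigenvectors. When $T$ is estimated from data, a choice of $m$ vectors $x$ gives an instance of \eqref{eq:prob} that commutes only approximately.

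\paragraph{Nearest Normal Matrix.} Let $m=2$ and $Z=A_1+\mathrm iA_2$. Then $f(U)=\|\off(U^*ZU)\|^2$. The matrix $U\diag(U^*ZU)U^*$ is normal and lies at distance $\err(U)$ from $Z$. In the complex case, $\opt$ is therefore the distance from $Z$ to the normal matrices.

When studying one point $U$, we replace $Z$ by $U^*ZU$ and take $U=I$. We write $D=\diag Z$, with entries $d_1,\dots,d_n$. Expanding $f(e^{tK})=\|Z\|^2-\|\diag(e^{-tK}Ze^{tK})\|^2$ gives
\begin{align}
\tfrac12f'_I(K)&=\re\ip{[D,K]}{Z},\label{eq:grad}\\
\tfrac12f''_I(K)&=\re\ip{[D,K]}{[Z,K]}-\|\diag[Z,K]\|^2.\label{eq:hess}
\end{align}

\section{Two-Matrix Problem}\label{sec:main}

Until Subsection \ref{sub:many} we assume $m=2$ and use the matrix $Z$. All statements cover both the real and the complex case.

\subsection{Second-order critical points}

\begin{theorem}\label{thm:main}
Let $m=2$. Every second-order critical point of \eqref{eq:prob} satisfies
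\begin{equation}\label{eq:exact}
\err(U)\le30\sqrt n\;\opt .
\end{equation}
Every $\eta$-critical point satisfies
\begin{equation}\label{eq:approx}
\err(U)\le5n\;\opt+5n^2\sqrt\eta .
\end{equation}
\end{theorem}

\begin{remark}
No separation of eigenvalues and no bound on the commutator is assumed. If $A_1$ and $A_2$ commute, then $f$ tends to zero along any sequence whose cluster points are second-order critical. This is the type of convergence established in \cite{GMWZ}.
\end{remark}

The proof uses three lemmas. For $\eta=0$, the decomposition in the first one is the known description of critical points \cite{Gab,Ruhe}, and $H$ is the multiplier of the normality constraint.

\begin{lemma}\label{lem:H}
Suppose that $I$ is $\eta$-critical. Then
\[
Z=D+[D,H]+R,\qquad \mathrm iH\in\mathcal K,\qquad \|H\|^2\le n^2/2,\qquad\|R\|\le n\sqrt\eta ,
\]
where $H$ is Hermitian and $H_{jl}=0$ whenever $d_j=d_l$.
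\end{lemma}

\begin{proof}
Fix $j\ne l$ and put $d=d_j-d_l$. Take $K=\zeta e_je_l^*-\bar\zeta e_le_j^*$ with $|\zeta|=1$, so that $\|K\|^2=2$. By \eqref{eq:grad} and \eqref{eq:hess},
\[
f'_I(K)=2\re\big(\bar\zeta(\bar dZ_{jl}+d\bar Z_{lj})\big),\qquad
f''_I(K)=4|d|^2-4|\bar\zeta Z_{jl}+\zeta Z_{lj}|^2 .
\]
Optimizing over $\zeta$ in each formula gives
\begin{equation}\label{eq:pair}
|\bar dZ_{jl}+d\bar Z_{lj}|\le\eta,\qquad(|Z_{jl}|+|Z_{lj}|)^2\le|d|^2+\eta/2 .
\end{equation}
In the real case $Z_{jl}=Z_{lj}$, and $\zeta=\pm1$ suffices for this.

If $|d|^2>\eta$, set $H_{jl}=\frac12(Z_{jl}/d-\bar Z_{lj}/\bar d)$. Set all other entries of $H$ to zero. Then $H$ is Hermitian, and it is purely imaginary in the real case. By \eqref{eq:pair}, $|H_{jl}|^2\le3/8$.

The remainder $R$ has zero diagonal. If $|d|^2>\eta$, then $R_{jl}=(\bar dZ_{jl}+d\bar Z_{lj})/(2\bar d)$. Otherwise $R_{jl}=Z_{jl}$. In both cases \eqref{eq:pair} gives $|R_{jl}|^2+|R_{lj}|^2\le2\eta$.
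\end{proof}

Let $s$ be the spread of $H$. The map $M\mapsto[M,H]$ is self-adjoint and has norm $s$. Its quadratic form
\begin{equation}\label{eq:q}
q(M):=\ip M{[M,H]}=\tr\big((M^*M-MM^*)H\big)
\end{equation}
vanishes on normal matrices. The next lemma uses this fact to evaluate the curvature in the direction $\mathrm iH$.

\begin{lemma}\label{lem:key}
In the setting of Lemma \ref{lem:H}, $\err(I)\le(3s+4)(\opt+n\sqrt\eta)$.
\end{lemma}

\begin{proof}
Put $P=[D,H]$ and $\mu=\opt+n\sqrt\eta$. Choose a normal $N$ with $\|Z-N\|=\opt$. Then $N=D+P-M$, where $M=Z-N-R$ has norm at most $\mu$. Since $q(D)=q(N)=0$,
\[
0=2\re\ip{P-M}P+q(P)-2\re\ip M{[P,H]}+q(M).
\]
Consequently,
\[
2\|P\|^2+q(P)\le2(1+s)\mu\|P\|+s\mu^2 .
\]
Now use $K=\mathrm iH$ in \eqref{eq:hess} and drop the last term:
\begin{align}
\tfrac12f''_I(\mathrm iH)&\le\re\ip P{[Z,H]}=\|P\|^2+q(P)+\re\ip P{[R,H]}\nonumber\\
&\le-\|P\|^2+(2+3s)\mu\|P\|+s\mu^2.\label{eq:neg}
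\end{align}
The left side is at least $-\eta\|H\|^2/2\ge-\mu^2$. Hence
\[
\|P\|^2\le(2+3s)\mu\|P\|+(s+1)\mu^2,
\]
which forces $\|P\|\le(3s+3)\mu$. Finally, $\err(I)=\|P+R\|\le\|P\|+\mu$.
\end{proof}

For a commuting pair and $\eta=0$, inequality \eqref{eq:neg} reads $f_I''(\mathrm iH)\le-2f(I)$. Its derivation used criticality only along plane rotations. Thus $\mathrm iH$ is an explicit escape direction at every non-optimal point that no plane rotation can improve.

Plane rotations give only $s\le n$. The sharp order requires rotating one column against all the others.

\begin{lemma}\label{lem:spread}
If $\eta=0$ in Lemma \ref{lem:H}, then $\|H\|_{\rm op}\le3\sqrt{2n}$.
\end{lemma}
\begin{proof}
This is proved in Subsection \ref{app:spread}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We always have $s\le\sqrt2\|H\|\le n$, so $3s+4\le5n$. If $\eta=0$, then $s\le6\sqrt{2n}$ by Lemma \ref{lem:spread}, so $3s+4\le30\sqrt n$. Both claims follow from Lemma \ref{lem:key}.
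\end{proof}

\subsection{Negative curvature method}

Algorithm \ref{alg} follows the scheme of \cite{GMWZ}, which consults the Hessian only when the gradient is small. We use geodesics and fixed steps to make the constants explicit. Running times are counted in real arithmetic, with a Hermitian eigendecomposition as a basic operation.

\begin{algorithm}[h]
\caption{Negative Curvature Method for Problem \eqref{eq:prob} with $m=2$}\label{alg}
\begin{algorithmic}[1]
\Require $Z$ with $\|Z\|=1$, a point $U\in\Omega$, and $0<\eta\le1$
\While{$U$ is not $\eta$-critical}
\If{some unit $K\in\mathcal K$ has $f'_U(K)<-\eta$}
\State $U\gets Ue^{\eta K/16}$
\Else
\State choose a unit $K\in\mathcal K$ with $f''_U(K)<-\eta$ and $f'_U(K)\le0$
\State $U\gets Ue^{\eta K/32}$
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $m=2$, $\|Z\|=1$, $0<\epsilon<1$ and $\eta=\epsilon^2/(25n^4)$.
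\begin{description}
\item[(a)] From any starting point, Algorithm \ref{alg} stops after $O(n^{12}\epsilon^{-6})$ iterations, at a point with $\err(U)\le5n\,\opt+\epsilon$.
\item[(b)] In time polynomial in $n$ and $1/\epsilon$, one can compute a starting point such that it and all later iterates satisfy
\[
\err(U)\le\big(2\lceil\log_2n\rceil+1\big)(\opt+\epsilon).
\]
\end{description}
\end{theorem}

Part (b) combines a convex relaxation with the following rounding lemma. Write $\ell=\lceil\log_2n\rceil$.

\begin{lemma}\label{lem:round}
Let $X,Y$ be Hermitian $n\times n$ matrices, real in the real case. In polynomial time one can find $U\in\Omega$ with
\[
\|\off(U^*XU)\|^2+\|\off(U^*YU)\|^2\le(4\ell^2+3)\,\|[X,Y]\|_1 .
\]
\end{lemma}
\begin{proof}
This is proved in Subsection \ref{app:round}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
For a unit $K$, the $r$-th derivative of $e^{-tK}U^*ZUe^{tK}$ has norm at most $2^r$. So the $r$-th derivative of $f(Ue^{tK})$ is at most $4^r$ in absolute value. By Taylor's theorem, a gradient step lowers $f$ by at least $\eta^2/32$, and a curvature step lowers it by at least $\eta^3/6144$. Since $0\le f\le1$, there are at most $6144\eta^{-3}$ steps. Part (a) follows from \eqref{eq:approx}.

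For part (b), consider
\[
\varphi(M)=\|Z-M\|^2+\tfrac12\|M^*M-MM^*\|_1
\]
on the ball $\|M\|\le1$. In the real case we also require $M^\top=M$. By \eqref{eq:q},
\[
\varphi(M)=\max\big\{\|Z-M\|^2+\ip M{[M,H]}\;:\;H=H^*,\ \|H\|_{\rm op}\le\tfrac12\big\}.
\]
Each quadratic in this maximum is convex, because $H$ has spread at most one. (The same convexity underlies the sufficient optimality condition in \cite{Ruhe}.) Thus $\varphi$ is convex, and it is $6$-Lipschitz on the ball.

The normal matrix associated with a global minimizer of $f$ is feasible, so $\min\varphi\le\opt^2$. The projected subgradient method therefore finds $M$ with $\varphi(M)\le\opt^2+\epsilon^2$ in $O(\epsilon^{-4})$ steps.

Write $M=X+\mathrm iY$ with $X,Y$ Hermitian. They are real in the real case, and $\varphi(M)=\|Z-M\|^2+\|[X,Y]\|_1$. For the point $U$ of Lemma \ref{lem:round}, the triangle and Cauchy--Schwarz inequalities give
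\[
\err(U)\le\|Z-M\|+\sqrt{(4\ell^2+3)\|[X,Y]\|_1}\le\sqrt{(4\ell^2+4)\varphi(M)}\le(2\ell+1)(\opt+\epsilon).
\]
Later iterations only decrease $f$.
\end{proof}

\subsection{An example attaining the order $\sqrt n$}

The next example shows that \eqref{eq:exact} is sharp up to the constant, even for local minimizers. So the choice of starting point in Theorem \ref{thm:alg}(b) matters.

\begin{proposition}
For every $n\ge2$ there are real symmetric $A_1,A_2$ for which, in both the real and the complex case, $I$ is a local minimizer with $\err(I)\ge\sqrt n/32$, while $\opt\le\sqrt{3/2}$.
\end{proposition}

\begin{proof}
Let $A_1=D$ with $d_j=j/n$, and let $(A_2)_{jl}=(d_j-d_l)^2/(4\sqrt n)$. The matrices $[D,K]$ and $[A_2,K]$ are Hermitian, and the first has zero diagonal. Hence \eqref{eq:grad} and \eqref{eq:hess} give $f_I'=0$ and
\[
\tfrac12f''_I(K)=\|[D,K]\|^2-\|\diag[A_2,K]\|^2 .
\]
Since $|d_j-d_l|\le1$,
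\[
|[A_2,K]_{jj}|^2\le\Big(2\sum_l|(A_2)_{jl}||K_{jl}|\Big)^2\le\frac14\sum_l|d_j-d_l|^2|K_{jl}|^2 .
\]
So $f''_I$ is positive definite on the matrices $K$ with zero diagonal. As $f$ is invariant under right multiplication by diagonal elements of $\Omega$, the point $I$ is a local minimizer. The mean of $(d_j-d_l)^2$ over all $(j,l)$ is $(n^2-1)/(6n^2)\ge1/8$. Therefore $f(I)=\|A_2\|^2\ge n/1024$.

The range $V$ of $A_2$ has dimension at most three. Take an eigenbasis of $A_2$ in $V$, followed by an eigenbasis of the compression of $D$ to $V^\perp$. In this basis $A_2$ is diagonal, and the off-diagonal entries of $D-\frac12I$ lie in three rows and three columns. Each has norm at most $1/2$, so $\opt^2\le3/2$.
\end{proof}

\subsection{Discussion: extension to larger families}\label{sub:many}

The direction $\mathrm iH$ comes from combining two Hermitian matrices into one complex matrix. The following theorem shows that some restriction on the family is necessary.

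\begin{theorem}\label{thm:many}
For every $0<\epsilon<1$ there are an integer $n$, commuting real symmetric $n\times n$ matrices $A_1,\dots,A_n$, and an orthogonal matrix $W$ with
\[
f(W)\ge(1-\epsilon)\sum_{i=1}^n\|A_i\|^2>0,
\]
such that $W$ is a strict local minimizer on the orthogonal group, with positive definite Hessian, and a second-order critical point on the unitary group.
\end{theorem}

The proof is in Subsection \ref{app:many}. Here the minimum of $f$ is zero, and $f$ never exceeds $\sum_i\|A_i\|^2$. The dimension in the construction is very large. We do not know the smallest $m$ for which a commuting family can have a spurious local minimizer. In particular, we leave the case $m=3$ open.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:spread}}\label{app:spread}

\paragraph{Rotating one column.} Here $Z=D+[D,H]$. For $K\in\mathcal K$, put $E=[D,K]$. The Jacobi identity gives
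\[
[Z,K]=E+[E,H]+[D,[H,K]].
\]
The last term has zero diagonal. Since $K$ is skew-Hermitian and $[H,K]$ is Hermitian,
\[
\re\ip E{[D,[H,K]]}=\re\sum_{j,l}|d_j-d_l|^2\bar K_{jl}[H,K]_{jl}=0 .
\]
So \eqref{eq:hess} becomes
\begin{equation}\label{eq:hess2}
0\le\tfrac12f''_I(K)=\|E\|^2+q(E)-\|\diag[E,H]\|^2 .
\end{equation}

Fix $j$, and let $h=He_j$. For $v\in\mathbb C^n$ with $v_j=0$, put $a=(D-d_jI)v$ and $b=(D-d_jI)^*v$. We claim that
\begin{equation}\label{eq:col}
|h^*a|^2+|h^*b|^2\le\|a\|^2+\|b\|^2+b^*Hb-a^*Ha .
\end{equation}
Take $K=ve_j^*-e_jv^*$, so that $E=ae_j^*+e_jb^*$. Then $\|E\|^2+q(E)$ is the right side of \eqref{eq:col}, and $[E,H]_{jj}=b^*h-h^*a$. In the complex case, averaging \eqref{eq:hess2} over $v$ and $\mathrm iv$ proves the claim.

In the real case $\bar H=-H$. For real $v$ we have $b=\bar a$ and $b^*h=-h^*a$, so \eqref{eq:hess2} gives \eqref{eq:col}. The difference of the two sides of \eqref{eq:col} is a Hermitian form $\Phi(v)$. Conjugating $v$ replaces $(a,b)$ by $(\bar b,\bar a)$ and leaves $\Phi$ unchanged. Hence $\Phi(v)=\Phi(\re v)+\Phi(\operatorname{Im}v)$, and the claim holds for complex $v$ too.

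\paragraph{Merging equal diagonal entries.} Partition the indices into classes $T_1,\dots,T_c$ according to the value of $d_j$. Order the classes so that their sizes satisfy $w_1\ge\dots\ge w_c$. Let $x$ be an eigenvector for $\lambda_{\max}(H)$. Choose unit vectors $y_i$, supported on $T_i$, whose span contains $x$. The $c\times c$ matrix $\tilde H=(y_i^*Hy_{i'})$ has zero diagonal and the same largest eigenvalue as $H$.

Let $H_i$ be the leading $i\times i$ block of $\tilde H$. Let $z_i\in\mathbb C^i$ consist of the first $i$ entries of column $i+1$. For $\alpha\in\mathbb C^i$ and $j\in T_{i+1}$, we can choose $v$ so that $a=\sum_{l\le i}\alpha_ly_l$. Then $b=\sum_{l\le i}(\Theta\alpha)_ly_l$, where $\Theta$ is a diagonal unitary matrix independent of $\alpha$ and of $j\in T_{i+1}$. Moreover,
\[
|z_i^*\alpha|^2=|y_{i+1}^*Ha|^2\le\sum_{j\in T_{i+1}}|e_j^*Ha|^2 .
\]
Summing \eqref{eq:col} over $j\in T_{i+1}$ yields
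\[
z_iz_i^*\preceq w_{i+1}\,(2I+\Theta^*H_i\Theta-H_i).
\]
Let $\psi$ be nonnegative and nondecreasing on the spectrum of $H_i$. The trace rearrangement inequality gives $\tr(\psi(H_i)\Theta^*H_i\Theta)\le\tr(\psi(H_i)H_i)$. Therefore
\begin{equation}\label{eq:psi}
z_i^*\psi(H_i)z_i\le2w_{i+1}\tr\psi(H_i).
\end{equation}

\paragraph{A moving barrier.} We use the potential function of Batson, Spielman and Srivastava \cite{BSS}. Put $u_0=\sqrt{8n}$ and $u_{i+1}=u_i+4w_{i+1}/u_0$. We show by induction that
\begin{equation}\label{eq:bar}
H_i\prec u_iI,\qquad\tr(u_iI-H_i)^{-1}\le2i/u_0 .
\end{equation}
This is vacuous for $i=0$. Assume it for some $i<c$, and let $F=(u_{i+1}I-H_i)^{-1}$. Since $1/t+\delta/t^2\le1/(t-\delta)$ for $0\le\delta<t$,
\begin{equation}\label{eq:shift}
\tr F+\frac{4w_{i+1}}{u_0}\tr F^2\le\frac{2i}{u_0}.
\end{equation}
By \eqref{eq:psi}, \eqref{eq:shift} and $iw_{i+1}\le n$, the Schur complement of the leading block in $u_{i+1}I-H_{i+1}$ satisfies
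\[
u_{i+1}-z_i^*Fz_i\ge u_0-\frac{4iw_{i+1}}{u_0}\ge\frac{u_0}2 .
\]
So $H_{i+1}\prec u_{i+1}I$. Block inversion, \eqref{eq:psi} and \eqref{eq:shift} now give
\[
\tr(u_{i+1}I-H_{i+1})^{-1}=\tr F+\frac{1+z_i^*F^2z_i}{u_{i+1}-z_i^*Fz_i}
\le\tr F+\frac{2+4w_{i+1}\tr F^2}{u_0}\le\frac{2(i+1)}{u_0}.
\]
This proves \eqref{eq:bar}. Hence $\lambda_{\max}(H)\le u_c=u_0+4n/u_0=3\sqrt{2n}$.

Inequality \eqref{eq:col} is unchanged when $(a,b,H)$ is replaced by $(b,a,-H)$. The same argument therefore bounds $\lambda_{\max}(-H)$. \qed

\subsection{Proof of Lemma \ref{lem:round}}\label{app:round}

Cutting along the spectrum of one matrix is the device used in \cite{FK,BK}. We apply it alternately to the two matrices, on decreasing scales. Put $\kappa=\|[X,Y]\|_1$. If $\kappa=0$, we take a common eigenbasis. So assume $\kappa>0$.

We maintain an orthogonal decomposition of the space into blocks, together with the compressions of $X$ and $Y$ to each block. A \emph{cut} splits a block into spectral subspaces of one of its two compressed matrices. Its \emph{loss} is the squared norm of the discarded part of the other matrix. In a basis adapted to the final decomposition, the quantity to be bounded equals the sum of all losses plus the off-diagonal mass inside the final blocks.

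If a projection $\Pi$ commutes with $X$ or with $Y$, then $[\Pi X\Pi,\Pi Y\Pi]=\Pi[X,Y]\Pi$. Passing to diagonal blocks does not increase the trace norm. So the trace norms of the commutators in all blocks always sum to at most $\kappa$. Also, compression does not increase spreads.

First cut at every gap of length at least $\sqrt\kappa$ in the spectrum of $X$. The loss is at most $\|[X,Y]\|^2/\kappa\le\kappa$. Do the same for $Y$ in each block, at a further total loss of at most $\kappa$. All spreads are now at most $n\sqrt\kappa$.

Next suppose that both spreads in a block are at most $L$, and write $X,Y$ for the compressions. Work in an eigenbasis of $X$, with eigenvalues $x_1\le x_2\le\cdots$. Cut along a grid of mesh $L/2$ with a uniformly random shift. The expected loss is at most
\[
\frac2L\sum_{a,b}|x_a-x_b||Y_{ab}|^2=\frac2L\ip{Y^\sharp}{[X,Y]},\qquad Y^\sharp_{ab}:=\operatorname{sign}(a-b)Y_{ab}.
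\]
We bound $Y^\sharp$ by the dyadic argument for triangular truncation \cite{KP}. Repeated halving of the index set writes $Y^\sharp$ as a sum of at most $\ell$ matrices. Each is a direct sum of matrices $\left(\begin{smallmatrix}0&-B\\B^*&0\end{smallmatrix}\right)$, where $B$ is an off-diagonal block of $Y$. Subtracting a scalar from $Y$ shows that $\|B\|_{\rm op}\le L/2$. Thus $\|Y^\sharp\|_{\rm op}\le\ell L/2$, and the expected loss is at most $\ell\|[X,Y]\|_1$. The shifts produce only $O(n)$ different cuts, so we can select the best one.

Doing this for $X$ and then for $Y$, in every block, replaces $L$ by $L/2$ at a total loss of at most $2\ell\kappa$. After $2\ell$ rounds all spreads are at most $\sqrt\kappa/n$. Any orthonormal bases of the blocks then leave an off-diagonal mass of at most $\kappa$ inside them. The total is at most $(2+4\ell^2+1)\kappa$. In the real case all subspaces used are real. \qed

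\subsection{Proof of Theorem \ref{thm:many}}\label{app:many}

We start from the orthogonal signing of the cube used by Huang \cite{Huang}, in its Clifford algebra form (see \cite{Mat}). That matrix can be deformed without changing its support, by reweighting the coordinate directions. We remove this freedom by passing to a quotient that identifies all the directions.

Fix an integer $\nu\ge2$ such that $p:=2^{1-\nu}<\epsilon$. Let $r$ be sufficiently large in terms of $\nu$, and put $k=2^r$. The vertices of the $k$-dimensional cube are the functions $u:\mathbb F_2^r\to\mathbb F_2$, and $|u|$ denotes Hamming weight. Let $\RM(\nu)$ be the space of polynomials of degree at most $\nu$. We use three standard facts \cite[Chapter 13]{MS}:
\begin{itemize}
\item a nonzero element of $\RM(\nu)$ has weight at least $k2^{-\nu}$;
\item a nonzero element of $\RM(\nu)^\perp$ has weight at least $2^{\nu+1}$;
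\item a polynomial whose degree is less than its number of variables has even weight.
\end{itemize}

\paragraph{The group.} For $\sigma\in\mathbb F_2^r$, put $(\tau_\sigma u)(x)=u(x+\sigma)$ and $\partial_\sigma u=u+\tau_\sigma u$. The operator $\partial_\sigma$ lowers degrees. Choose a linear map $\sigma\mapsto c_\sigma\in\RM(\nu+1)$ such that $\partial_\sigma c_\sigma$ has degree exactly $\nu$ for all $\sigma\ne0$.

Such a map exists. Under a uniformly random choice, $\partial_\sigma c_\sigma$ is a uniformly random polynomial of degree at most $\nu$ on $\mathbb F_2^r/\langle\sigma\rangle$. It fails to have degree $\nu$ with probability $2^{-\binom{r-1}\nu}\le2^{-r}$, and a union bound applies.

The maps
\[
u\mapsto\tau_\sigma u+c_\sigma+c,\qquad\sigma\in\mathbb F_2^r,\quad c\in\RM(\nu),
\]
form a group $G$ of automorphisms of the cube, because $\tau_\sigma c_{\sigma'}+c_{\sigma'}\in\RM(\nu)$. This group preserves the parity of $|u|$, is transitive on edge directions, and satisfies $\log|G|=O(r^\nu)$.

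If $g\ne1$ has $\sigma=0$, it is a translation by a nonzero element of $\RM(\nu)$. If $\sigma\ne0$, then $g^2$ is the translation by $\partial_\sigma(c_\sigma+c)$, which is again a nonzero element of $\RM(\nu)$. Thus every $g\ne1$ moves every vertex a distance of at least
\[
\Delta:=k2^{-\nu-1}.
\]
For large $r$, the quotient by $G$ is therefore a bipartite $k$-regular graph whose balls of radius four are isomorphic to those of the cube. It has $n=2^{k-1}/|G|$ vertices on each side. Two vertices at distance two have exactly two common neighbors, and each $4$-cycle lifts to a square of the cube.

\paragraph{The matrix $W$.} Take the real algebra generated by anticommuting elements $\gamma_x$, $x\in\mathbb F_2^r$, with $\gamma_x^2=1$. Let $\gamma_u$ be the product of the $\gamma_x$ with $u(x)=1$, in lexicographic order. Declare these products orthonormal. Left multiplication by $k^{-1/2}\sum_x\gamma_x$ is a symmetric operator $\mathcal L$ with $\mathcal L^2=I$. Its entries are $\pm k^{-1/2}$ on the edges of the cube and zero elsewhere.

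Let $T_\sigma$ be the algebra automorphism with $T_\sigma\gamma_x=\gamma_{x+\sigma}$. For $c,c'\in\RM(\nu+1)$ we have
\begin{equation}\label{eq:sign}
\gamma_c\gamma_{c'}=\gamma_{c+c'},\qquad T_\sigma\gamma_c=\gamma_{\tau_\sigma c}.
\end{equation}
Indeed, let $N_i(c,c')$ count the pairs $(x,y)$ with $c(x)=c'(y)=1$ that first differ in coordinate $i$ and have $x_i=1$. The two identities hold up to signs, whose exponents are $\sum_iN_i(c,c')$ and $\sum_{i:\sigma_i=1}N_i(c,c)$. But $N_i(c,c')$ is the weight of the polynomial $c(z,1,z')\,c'(z,0,z'')$, where $z\in\mathbb F_2^{i-1}$. This polynomial has degree at most $2\nu+2$ and at least $r-1$ variables, so its weight is even.

To the element $u\mapsto\tau_\sigma u+c$ of $G$, assign the signed permutation $\xi\mapsto T_\sigma(\xi)\gamma_c$. It commutes with $\mathcal L$, and by \eqref{eq:sign} this assignment is a representation of $G$. Since $G$ acts freely, the invariant vectors have an orthonormal basis of normalized signed orbit sums. In this basis, $\mathcal L$ maps the odd part to the even part by an orthogonal $n\times n$ matrix $W$. Its entries are $\pm k^{-1/2}$ on the edges of the quotient graph and zero elsewhere.

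\paragraph{Rigidity.} For a matrix $E$, let $E^{\rm in}$ be its part on the support of $W$, and put $E^{\rm out}=E-E^{\rm in}$. We claim that
\begin{equation}\label{eq:rigid}
\|E^{\rm in}\|^2\le\frac{kp}4\|E^{\rm out}\|^2\qquad\text{whenever $E=WK$ with $K$ real and skew-symmetric.}
\end{equation}
Put $S=E^{\rm in}$, and write $S_{ij}=W_{ij}\theta_{ij}$ with $\theta$ a function on the edges. Since $W^\top E+E^\top W=0$, the matrix $W^\top S+S^\top W$ has norm at most $2\|E^{\rm out}\|$. So does its orthogonal conjugate $SW^\top+WS^\top$.

The diagonal entries of these two matrices are the numbers $\frac2k\sum_{e\ni v}\theta_e$, one for each vertex $v$. For a square, let $\alpha$ and $\beta$ be the differences of $\theta$ across its two pairs of opposite edges. By orthogonality of $W$, the square contributes two entries $\pm(\alpha+\beta)/k$ to one matrix and two entries $\pm(\alpha-\beta)/k$ to the other. Adding the squared norms gives
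\begin{equation}\label{eq:squares}
\sum_{\text{squares}}(\alpha^2+\beta^2)+\sum_v\Big(\sum_{e\ni v}\theta_e\Big)^2\le2k^2\|E^{\rm out}\|^2 .
\end{equation}

Lift $\theta$ to the cube, which multiplies all sums by $|G|$. The edges in one direction form a cube of dimension $k-1$, in which adjacency means being opposite in a square. On this cube $\theta$ is invariant under translation by $\RM(\nu)$. Its nonconstant Fourier modes therefore have weight at least $2^{\nu+1}$, and Laplacian eigenvalue at least $2^{\nu+2}=8/p$. By transitivity, the mean $\bar\theta$ is the same in all directions.

So the first sum in \eqref{eq:squares} is at least $\frac8p\sum_e(\theta_e-\bar\theta)^2$. By Cauchy--Schwarz, the second is at least $2k\sum_e\bar\theta^2$, and $2k\ge8/p$. The left side is therefore at least $\frac8p\sum_e\theta_e^2=\frac{8k}p\|S\|^2$. This proves \eqref{eq:rigid}.

\paragraph{The commuting family.} The kernel $p^{|u+v|/2}$ on the cube is positive semidefinite, being a tensor power of a positive semidefinite $2\times2$ matrix. Hence so is the matrix
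\[
\Gamma^0_{[u],[v]}=\sum_{g\in G}p^{|u+gv|/2},
\]
indexed by the even orbits. Apart from a nearest one, all points $gv$ are at distance at least $\Delta/2$ from $u$. Thus
\[
|\Gamma^0_{ii'}-p^{\operatorname{dist}(i,i')/2}|\le\vartheta:=|G|\,p^{\Delta/4},
\]
and $k^2\vartheta\to0$ as $r\to\infty$.

Form $\Gamma$ from $\Gamma^0$ by replacing the entries at distance two by $p$, and the diagonal entries by $\omega:=1+k^2\vartheta$. The difference $\Gamma-\Gamma^0$ is diagonally dominant with nonnegative diagonal. So $\Gamma$ is the Gram matrix of some vectors $a_1,\dots,a_n\in\mathbb R^n$. Let $A_l$ be the diagonal matrix whose $i$-th entry is the $l$-th coordinate of $a_i$. These matrices commute, $\sum_l\|A_l\|^2=n\omega$, and
\[
f(U)=n\omega-\tr\big(Q(U)^\top\Gamma Q(U)\big),\qquad Q(U)_{ij}:=|U_{ij}|^2 .
\]

Put $C=\Gamma Q(W)$, so that $C_{ij}$ is the mean of $\Gamma_{ii'}$ over the neighbors $i'$ of $j$. On every edge, $C_{ij}$ equals
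\[
\rho:=\frac{\omega+(k-1)p}k .
\]
If $i$ and $j$ are not adjacent, then at most three neighbors of $j$ are at distance two from $i$, and the others are at distance at least four. Hence $C_{ij}\le\rho-\delta$, where $\delta:=\rho-3p/k-p^2-\vartheta$. As $r\to\infty$, we have $\omega\to1$, $\rho\to p$ and $\delta\to p(1-p)$. In particular, $f(W)=n(\omega-\rho)\ge(1-\epsilon)n\omega$ for large $r$.

\paragraph{The Hessian.} Let $K$ be skew-Hermitian, $E=WK$, and $J=Q(We^{tK})-Q(W)$. Then
\[
f(We^{tK})-f(W)=-2\ip CJ-\tr(J^\top\Gamma J).
\]
Each column of $J$ sums to zero. Outside the support of $W$, we have $0\le J_{ij}=t^2|E_{ij}|^2+O(|t|^3)$. So the term $-2\ip CJ$ is $O(t^2)$, and
\[
-2\ip CJ=2\sum_{i,j}(\rho-C_{ij})J_{ij}\ge2\delta t^2\|E^{\rm out}\|^2+O(|t|^3).
\]
The derivative of $J$ at $t=0$ has entries $2W_{ij}\re E_{ij}$. Its $j$-th column sums to zero and is supported on the neighbors of $j$. On these indices $\Gamma$ has diagonal $\omega$ and all other entries equal to $p$. Therefore
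\[
\tr(J^\top\Gamma J)=\frac{4(\omega-p)}k\,t^2\|\re E^{\rm in}\|^2+O(|t|^3).
\]
It follows that $f_W'=0$. Applying \eqref{eq:rigid} to $\re E=W\re K$, we obtain
\[
\tfrac12f''_W(K)\ge\big(2\delta-p(\omega-p)\big)\|E^{\rm out}\|^2 .
\]
The coefficient tends to $p(1-p)>0$. So, for large $r$, $W$ is second-order critical on the unitary group. For real $K\ne0$, inequality \eqref{eq:rigid} forces $E^{\rm out}\ne0$. The Hessian on the orthogonal group is therefore positive definite. \qed

\end{document}
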